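# Exponentially Long Trajectories and a Sharp Iteration Bound for the Iteratively Linearized Reweighted ADMM on Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Jiang, Cheng and Zhu introduced the iteratively linearized reweighted ADMM (ILR-ADMM) and gave conditions under which its trajectories have finite length. We determine how far this guarantee can be made quantitative for penalized least squares. Fix the smoothed $\ell_q$, logarithmic, exponential or Geman penalty. We construct problems with $N$ unknowns, condition number arbitrarily close to one and objective gap at most one. For all admissible fixed parameters, ILR-ADMM started at zero with the matching multiplier stays in the unit ball and travels a distance $2^{\Omega(N)}$. On the same problems it needs $\Omega(\delta^{-2})$ iterations to reach residual $\delta$, with only $N=O(\log(1/\delta))$ unknowns. The iteration bound is optimal up to a constant factor. For the $\ell_q$ penalty with rational $q$ and a sufficiently large ADMM penalty, the exponential length and the logarithmic dimension are also of optimal order. The lower bounds extend to reweighted $\ell_1$ minimization and, for large penalties, to the direct nonconvex ADMM.

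## 1 Introduction

Many sparse recovery models combine a smooth loss, a concave penalty and a linear constraint:
$$\min_{x,y}\ f(x)+\sum_{i=1}^N g[h(y_i)]\quad\text{s.t.}\quad Ax+By=c.\tag{1.1}$$
ILR-ADMM [1] solves (1.1) by replacing $g$ with its tangent in each iteration, so that every subproblem is convex. Like other analyses of nonconvex ADMM [2, 3], the analysis in [1] rests on a descent estimate and a subgradient estimate. The Kurdyka–Łojasiewicz argument [4] then gives a trajectory of finite length, with no bound on that length in terms of the dimension.

Lower bounds are known for broad classes of functions. Cartis, Gould and Toint [5] showed that steepest descent can need almost $\delta^{-2}$ iterations, using a function interpolated through the prescribed iterates. Carmon, Duchi, Hinder and Sidford [6] proved an $\Omega(\delta^{-2})$ oracle bound in dimension polynomial in $1/\delta$. Worst-case examples are also known for the difference-of-convex algorithm [7] and for a linearized augmented Lagrangian method [8]. These works are free to design the objective within a large class. For quadratic programs, Fearnley, Goldberg, Hollender and Savani [9] proved that finding a KKT point is CLS-complete. That result is conditional and does not identify the exponent of $\delta$.

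Exponentially long descent paths occur for the Chebyshev–Rosenbrock function [10] and for polynomial gradient flows [11]. Exponential counters have been built in symmetric networks with piecewise linear activation [12] and in local search for Max-Cut [13, 14]. We know of no earlier exponential length bound, or tight $\delta^{-2}$ bound, for least squares with a fixed $\ell_q$ penalty.

### 1.1 Motivating question and problem formulation

#### 1.1.1 A motivating question: what does finite length give?

Sufficient descent bounds the sum of the squared residuals, which gives $O(\delta^{-2})$ iterations. Finite length bounds the sum of the residuals themselves, which gives $O(\delta^{-1})$ iterations on each fixed problem.

The motivating model of [1] has a quadratic loss and the explicit penalty $(|t|+\varepsilon)^q$. One may therefore hope that, for well-conditioned data, the length is polynomial in $N$. A weaker hope is an iteration bound $\mathrm{poly}(N)\,\delta^{-a}$ with some $a<2$. We show that both fail.

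#### 1.1.2 Optimization problem and assumptions

We take $A=I$, $B=-I$, $c=0$ and $h=|\cdot|$. The problem is to minimize
$$F(y)=f(y)+\sum_{i=1}^N g(|y_i|),\qquad f(x)=\tfrac12\|\Psi x-b\|^2.\tag{1.2}$$
Write $Q=\Psi^\top\Psi$ and $L_f=\|Q\|$. Unmarked norms are Euclidean. We assume the following.

**A.1** The function $g:[0,\infty)\to\mathbb R$ is concave and differentiable, $g'>0$, and $g'$ is $\lambda$-Lipschitz with $\lambda>0$.

**A.2** There is $C_g$ such that $|g'(t)-g'(0)+\lambda t|\le C_gt^2$ for $t\ge0$.

Both hold, with $\lambda=-g''(0)$, for
$$\sigma(t+\varepsilon)^q,\qquad \sigma\log(1+t/\varepsilon),\qquad \sigma(1-e^{-t/\varepsilon}),\qquad \frac{\sigma t}{t+\varepsilon},$$
where $\sigma,\varepsilon>0$ and $0<q<1$.

Let $S(v,w)_i=\operatorname{sign}(v_i)(|v_i|-w_i)_+$. For (1.2), ILR-ADMM reads
$$\begin{aligned}
y^{k+1}&=S\big(y^k+(\alpha(x^k-y^k)+p^k)/r,\ g'(|y^k|)/r\big),\\
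x^{k+1}&=\arg\min_x\big\{f(x)+\langle p^k,x\rangle+\tfrac\alpha2\|x-y^{k+1}\|^2\big\},\\
p^{k+1}&=p^k+\alpha(x^{k+1}-y^{k+1}).
\end{aligned}\tag{1.3}$$
A start is *consistent* if $x^0=y^0$ and $p^0=-\nabla f(x^0)$. The *zero start* is the consistent start with $y^0=0$.

### 1.2 A counter inside a least squares problem

We first explain the idea informally. If $Q$ is close to $\lambda I$, the loss cancels the curvature of $g$ at zero. On the nonnegative orthant near the origin, $F$ is then a small quadratic of our choice plus a cubic error.

Shrinking a known quadratic example is not enough. If $K$ moves of amplitude $m$ share an energy of order $m^2$, each must release more than the cubic error $m^3$. This forces the length $Km$ to be bounded.

We therefore use $n$ stages with different amplitudes. Stage $j$ moves about $3^j$ times, has couplings of size $3^{-j}$, and has amplitude $m_j$ proportional to $(2/3)^j$. Thus
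$$m_j^3\ll 3^{-j}\ll m_j^2,\qquad 3^nm_n\asymp2^n.$$
The first inequality controls the cubic error. The second keeps $Q$ close to $\lambda I$. We also arrange that a fixed fraction of the energy reaches the last stage, which gives the exponent $2$ with no loss.

### 1.3 Contribution and organization

Our results are as follows.

1. **Lower bounds (Theorem 1).** For each $g$ satisfying A.1–A.2, there are problems with $N=12n$, $Q$ close to $\lambda I$ and objective gap at most one. For all $r\ge\alpha\ge\lambda$, the run from the zero start stays in the unit ball, has length $\Omega(2^n)$, and has residual $\Omega(2^{-n})$ for $r4^n$ iterations.
2. **Matching upper bounds (Theorem 2).** Assume a consistent start, $\alpha\ge L_f$ and $r\ge\max\{\alpha,\lambda\}$. With bounded gap, $O(r\delta^{-2})$ iterations suffice. For the $\ell_q$ penalty with rational $q$ and $\alpha\ge2L_f$, a run in the unit ball has length $2^{O(N)}$.
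3. **Other methods (Theorem 3).** From zero, the same problems give the same lower bounds for exact reweighted $\ell_1$ minimization, for its proximal version with step at most $1/\lambda$, and for direct ADMM with $\alpha\ge2\lambda$.

Section 2 collects the tools. Section 3 proves the lower bounds. Section 4 proves their sharpness and treats the other methods. Section 5 concludes.

## 2 Preliminaries

### 2.1 Subdifferential and residual

The subdifferential of (1.2) is
$$\partial F(y)=\{\nabla f(y)+g'(|y|)\circ u:\ u\in\partial\|y\|_1\},$$
where $\circ$ is the entrywise product. We also use the proximal residual
$$R(y)=\big\|y-S\big(y-\nabla f(y),g'(|y|)\big)\big\|.$$
For $u\in\partial\|y\|_1$ we have $y=S(y+g'(|y|)\circ u,\,g'(|y|))$. Since $S$ is nonexpansive in its first argument,
$$R(y)\le\operatorname{dist}(0,\partial F(y)).$$
We prove lower bounds for the smaller quantity and upper bounds for the larger one.

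### 2.2 The iteration in primal variables

**Lemma 1.** *For a consistent start, put $e^k=y^k-x^k$, $x^{-1}=x^0$ and $\Theta=Q(\alpha I+Q)^{-1}$. Then $p^k=-\nabla f(x^k)$ for all $k\ge0$, and*
$$y^{k+1}=S\Big(y^k-\tfrac1r\big(\nabla f(y^k)+(\alpha I-Q)e^k\big),\ \tfrac1r g'(|y^k|)\Big),\tag{2.1}$$
$$\alpha e^k=Q(x^k-x^{k-1}),\qquad e^{k+1}=\Theta(e^k+y^{k+1}-y^k).\tag{2.2}$$

*Proof.* The optimality condition for $x^{k+1}$ is $p^{k+1}=-\nabla f(x^{k+1})$. Substituting it in (1.3) gives (2.1) and the first identity in (2.2). The second follows from $x^{k+1}-x^k=y^{k+1}-y^k-e^{k+1}+e^k$. ∎

### 2.3 Semi-algebraic sets

In Section 4 we use two cases of quantifier elimination [15, Theorem 14.16].

- The projection to $\mathbb R^4$ of the zero set of one polynomial of degree $d\ge2$ in $m$ variables has a quantifier-free description of length and degree $d^{O(m)}$.
- For formulas with a bounded number of variables, elimination increases length and degree at most polynomially.

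Suppose a function of one variable is defined from such a projection by a fixed first-order formula. Near all but finitely many points it is continuous and either constant or strictly monotone. The exceptional points are defined by another fixed formula. Hence the function is continuous and monotone between $d^{O(m)}$ breakpoints.

## 3 Lower bound analysis

The proof has five steps.

- We build a quadratic energy on signs with a long sequence of improving flips (Lemma 2).
- We embed it in a least squares problem (Lemma 3).
- We write ILR-ADMM as a perturbed projected gradient iteration (Lemma 4).
- We show that the iterates perform every flip in order (Lemmas 5 and 6).
- We bound the time, the length and the residual (Theorem 1).

The pattern of a chain that repeatedly triggers a smaller chain and waits for it comes from the Max-Cut constructions [13, 14]. The simulation of a counter by continuous descent appears in [12]. The new ingredients are the prescribed energy release of every flip, the graded amplitudes, and the analysis of the ADMM iteration.

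### 3.1 The counter

Fix $n\ge1$ and put
$$\gamma=(3/4)^{1/3},\qquad \eta_j=\frac{\gamma^j+\gamma^{n-j}}{2000}\quad(1\le j\le n).$$
Then $\eta_j\le10^{-3}$, $\ 6\sum_j\eta_j\le1/10$, and $\gamma^4>2/3$.

Stage $j$ consists of six variables $s_{j,1},\dots,s_{j,6}$, called *spins*. Its two boundary values are $s_{1,0}=1$, $s_{1,7}=-1$ if $j=1$, and otherwise
$$s_{j,0}=s_{j-1,1}-s_{j-1,3}+s_{j-1,5},\qquad s_{j,7}=s_{j-1,2}-s_{j-1,4}+s_{j-1,6}.\tag{3.1}$$
For $0\le i\le6$, let $d_{j,i}=2$ if $i$ is odd and $j<n$, and let $d_{j,i}=3$ otherwise. Define corrections by $t_{n+1,0}=0$, $t_{j,6}=0$ and
$$t_{j,i-1}=t_{j,i}+\eta_j+\tfrac13t_{j+1,0}\,\mathbf 1_{\{i\text{ odd}\}}\qquad(1\le i\le6).\tag{3.2}$$
Then $t_{j,0}=6\eta_j+t_{j+1,0}$, so all corrections lie in $[0,1/10]$.

With $D_{j,i}=d_{j,i}+t_{j,i}$, the energy and the *fields* are
$$H(s)=-\sum_{j=1}^n3^{-j}\sum_{i=0}^6D_{j,i}\,s_{j,i}s_{j,i+1},\qquad \Phi_{j,i}=-3^j\frac{\partial H}{\partial s_{j,i}}.$$
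Let $(\chi_1,\dots,\chi_6)=(1,1,-1,-1,1,1)$. Then
$$\Phi_{j,i}=D_{j,i-1}s_{j,i-1}+D_{j,i}s_{j,i+1}+\frac{\chi_i}{3}\begin{cases}D_{j+1,0}\,s_{j+1,1},&i\text{ odd},\\ D_{j+1,6}\,s_{j+1,6},&i\text{ even},\end{cases}\tag{3.3}$$
where the last term is absent for $j=n$. Each field is affine, has bounded coefficients, involves only the same and adjacent stages, and does not depend on its own spin.

For $\omega=\pm1$, define the procedure $\mathrm{Sweep}(j,\omega)$ as follows.

> For $i=1,\dots,6$: flip $s_{j,i}$ to $\omega$; then, if $i$ is odd and $j<n$, run $\mathrm{Sweep}(j+1,\chi_i\omega)$.

By induction, it takes all spins of stages $j,\dots,n$ from $-\omega$ to $\omega$. Run $\mathrm{Sweep}(1,1)$ from $v_0=(-1,\dots,-1)$. For $1\le l\le K$, let the $l$-th flip move spin $a_l$ to the value $\omega_l$ and produce the state $v_l$. Conditions involving $a_l$ with $l\notin[1,K]$ are ignored. In a statement about a spin, $j$ denotes its stage.

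**Lemma 2 (Counter).**

1. *Consecutive flips lie in equal or adjacent stages. Any four consecutive flips involve distinct spins. Stage $n$ has $2\cdot3^n$ flips.*
2. *$\omega_l\Phi_{a_l}(v_{l-1})=\omega_l\Phi_{a_l}(v_l)=\eta_j$.*
3. *At $v_l$, every spin $a\notin\{a_l,a_{l+1}\}$ satisfies $s_a\Phi_a\ge3/2$.*

*Proof.* Part 1 follows from the recursion. Note that between two flips of one spin, the other five spins of its stage are flipped.

Call stage $j$ *active with direction $\omega$* if $s_{j,0}=\omega=-s_{j,7}$. The recursion and (3.1) give the following description of each $v_l$.

- An active stage has a *front* $i\in\{0,\dots,6\}$: its entries with indices $0,\dots,i$ equal $\omega$, and the others equal $-\omega$.
- Stage $1$ is active. Stage $j+1$ is active exactly when stage $j$ is active with an odd front $i$. Its direction is then $\chi_i\omega$.
- If $m$ is the last active stage, all spins and boundary values of later stages are equal.

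When $(j,i)$ flips to $\omega$, its two neighbors in the stage equal $\omega$ and $-\omega$. If $j<n$, all spins of stage $j+1$ equal $-\chi_i\omega$ for odd $i$, and $\chi_i\omega$ for even $i$. The contribution of the coefficients $d$ to $\omega\Phi_{j,i}$ is therefore $3-2-1$ or $2-3+1$. For $j=n$ it is $3-3$. It vanishes in every case, and the corrections contribute $\eta_j$ by (3.2). This proves part 2.

For part 3, first omit the corrections. A spin not adjacent to a front agrees with both neighbors, so $s_a\Phi_a\ge5-1$. The spins adjacent to the front of stage $m$ belong to $\{a_l,a_{l+1}\}$.

It remains to consider a stage $j<m$ with odd front $i$. Let stage $j+1$ have direction $\omega'$ and front $i'$. By (3.3),
$$s_{j,i}\Phi_{j,i}=1+\omega's_{j+1,1},\qquad s_{j,i+1}\Phi_{j,i+1}=1-\omega's_{j+1,6}.$$
The first value is $2$ unless $i'=0$, in which case $(j,i)=a_l$. The second is $2$ unless $i'=6$, in which case $(j,i+1)=a_{l+1}$. Restoring the corrections changes a field at $v_l$ by at most $7/30$. ∎

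Put $v_{-1}=v_0$. For $0\le l<K$ define the rectangle
$$\Pi_l=\{\xi v_{l-1}+(1-\xi-\pi)v_l+\pi v_{l+1}:\ 0\le\xi,\pi\le\tfrac12\},$$
with $\xi=0$ when $l=0$. Since the fields are affine, Lemma 2 gives on $\Pi_l$
$$\begin{aligned}
s_a\Phi_a&\ge 2/3\qquad(a\notin\{a_l,a_{l+1}\}),\\
\omega_l\Phi_{a_l}&\ge\eta_j+\pi,\\
\eta_{j'}-O(\xi)\le\omega_{l+1}\Phi_{a_{l+1}}&\le\eta_{j'},
\end{aligned}\tag{3.4}$$
where $j,j'$ are the stages of $a_l,a_{l+1}$.

To see the first line, note that the bound $3/2$ can fail only at $v_{l-1}$ for $a=a_{l-1}$, or at $v_{l+1}$ for $a=a_{l+2}$. These spins are distinct. So at most one vertex is exceptional for $a$. It has weight at most $1/2$, and there $s_a\Phi_a\ge-10^{-3}$.

### 3.2 The least squares problem

Let $\tau>0$ be a small constant. **In the rest of Section 3, implied constants depend only on $g$.** In particular, the choice of $\tau$ will not depend on $n$, $\alpha$ or $r$. Put
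$$\tau_j=\tau\gamma^j,\qquad m_j=\tau^5(2/3)^j.$$
Then
$$m_j^2\tau_j^3=\tau^{13}3^{-j},\qquad m_j\le\tau\tau_j^4,\qquad \tau_j\le2000\,\tau\eta_j.\tag{3.5}$$
By the last inequality, an error $O(\tau_j)$ is an arbitrarily small fraction of $\eta_j$ once $\tau$ is small.

Each spin $a$ of stage $j$ receives two coordinates $y_a,y_{\bar a}$, so $N=12n$. Define
$$z_a=\frac{y_a}{m_j},\qquad \zeta_a=\frac{y_{\bar a}}{m_j\tau_j},\qquad \rho_a=z_a+\zeta_a-1,\qquad s_a=2z_a-1.$$
The variable $\zeta_a$ is a slack for the inequality $z_a\le1$. The point $y=0$ corresponds to $s=v_0$. Set
$$G(y)=\frac\tau2\sum_a(m_j\tau_j\rho_a)^2+\frac{\tau^{14}}2H(s),\qquad M=\nabla^2G.$$
With $P=g'(0)$, the loss is
$$f(x)=\frac\lambda2\|x\|^2-P\sum_ix_i+G(x)+\text{const}.\tag{3.6}$$
By (3.5),
$$\partial_aG=\tau m_j\tau_j^2(\rho_a-\tau_j\Phi_a),\qquad \partial_{\bar a}G=\tau m_j\tau_j\rho_a.\tag{3.7}$$
Hence $M$ is block tridiagonal, with $12\times12$ blocks and entries $O(\tau)$.

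Let $\psi(t)=g(|t|)-g(0)-Pt+\lambda t^2/2$. Then $F=G+\sum_i\psi(y_i)+\text{const}$. For $y\ge0$ we write
$$\nabla F(y)=\nabla f(y)+g'(y)=\nabla G(y)+\psi'(y),$$
using right derivatives at zero. Consider the box
$$\mathcal B=\{y:\ 0\le y_a,y_{\bar a}\le2m_j\text{ for every spin }a\}.$$
On $\mathcal B$ we have $\Phi_a=O(1)$. Also $\psi'(y_i)=O(m_j^2)=O(\tau m_j\tau_j^4)$, by A.2 and (3.5). Therefore, on $\mathcal B$,
$$\partial_aF=\tau m_j\tau_j^2\big(\rho_a-\tau_j\Phi_a+O(\tau_j^2)\big),\qquad \partial_{\bar a}F=\tau m_j\tau_j\big(\rho_a+O(\tau_j^2)\big).\tag{3.8}$$

**Lemma 3 (Data).** *For small $\tau$, the loss (3.6) has the form $\frac12\|\Psi x-b\|^2$, with*
$$\|Q-\lambda I\|=O(\tau),\qquad \|\Psi^\top b\|_\infty=P+O(\tau),\qquad F(0)-\inf F=O(\tau).$$

*Proof.* The matrix $Q=\lambda I+M$ is positive definite. Take $\Psi=Q^{1/2}$ and $b=-\Psi^{-1}\nabla f(0)$, and choose the constant in (3.6) accordingly. This gives the first two estimates.

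By A.1, $\psi\ge0$ on $\mathbb R$, and $\psi(t)\ge\lambda t^2/4$ for $|t|\ge4P/\lambda$. Hence $t^2=O(1+\psi(t))$. The definition of $H$ and (3.5) give, for all $y$,
$$G(y)\ge-O(\tau)\sum_a\tau_j^3(1+y_a^2)\ge-O(\tau)\Big(1+\sum_i\psi(y_i)\Big).$$
Since $G(0)=O(\tau)$, the last estimate follows. ∎

### 3.3 The dynamics

Run (1.3) from the zero start, with $r\ge\alpha\ge\lambda$. Put
$$\theta=\lambda/\alpha,\qquad \kappa=r+\lambda(1-\theta)\in[r,2r],\qquad \beta=\tau/\kappa=O(\tau).$$
We use the time-dependent weights and norms
$$W_j^k=(1-\beta/2)^k+\tau_j,\qquad \|v\|_{(k)}=\max_a\frac{\max\{|v_a|,|v_{\bar a}|\}}{m_j\tau_jW_j^k}.$$
The denominators for adjacent stages differ by a factor of at most $2$. So $M$ has operator norm $O(\tau)$ in each of these norms. Moreover,
$$\|v\|_\infty\le\tau\|v\|_{(k)},\qquad \|v\|_{(k)}\le\|v\|_{(k+1)}\le(1-\beta/2)^{-1}\|v\|_{(k)}.$$

**Lemma 4 (Drift).** *There is a sequence $w^k$ with the following property. Suppose that, for some $\Lambda\le1$ and all $i\le k$,*
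$$y^i\in\mathcal B,\qquad \|\nabla G(y^i)\|_{(i)}\le\Lambda,\qquad \|\nabla F(y^i)\|_{(i)}\le\Lambda.$$
*Then $y^{k+1}\ge0$, and*
$$\kappa(w^{k+1}-w^k)=-\nabla F(y^k)+\nu^k,\qquad \nu^k\ge0,\qquad \nu^k\circ y^{k+1}=0,\tag{3.9}$$
$$\|y^{k+1}-y^k\|_{(k)}+\|w^k-y^k\|_{(k)}+\|w^{k+1}-y^{k+1}\|_{(k)}=O(\Lambda/\kappa).\tag{3.10}$$

*Proof.* We show by induction that $\|e^i\|_{(i)}\le3\Lambda/r$ for $i\le k+1$. We have $e^0=0$.

Suppose the bound holds at some $i\le k$. Then every entry of $\nabla f(y^i)+(\alpha I-Q)e^i$ equals $-P+O(\tau)<0$. So (2.1) becomes
$$y^{i+1}=\Big[y^i-\tfrac1r\big(\nabla F(y^i)+(\alpha I-Q)e^i\big)\Big]_+.\tag{3.11}$$
Since $y^i\ge0$ and $r\ge\alpha$,
$$\|y^{i+1}-y^i\|_{(i)}\le\Lambda/r+(1-\theta+O(\tau))\|e^i\|_{(i)}.$$
In this norm, $\Theta=\frac\theta{1+\theta}I+O(\tau)$. For $0<\theta\le1$ we have $\frac{\theta(2-\theta)}{1+\theta}\le\frac35$ and $\frac\theta{1+\theta}\le\frac12$. Thus (2.2) gives
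$$\|e^{i+1}\|_{(i+1)}\le\big(\tfrac95+\tfrac12+O(\tau)\big)\Lambda/r\le3\Lambda/r.$$
This completes the induction and bounds the first term of (3.10).

Let $J=(1-2\theta)I-M/\alpha$. Expanding $Q=\lambda I+M$ gives
$$(\alpha I-Q)Q/\alpha=\lambda(1-\theta)I+JM.$$
Define
$$\kappa w^k=ry^k+\lambda(1-\theta)x^{k-1}+J\nabla G(x^{k-1}).$$
By (2.2),
$$\kappa(w^{k+1}-w^k)=r(y^{k+1}-y^k)+(\alpha I-Q)e^k,$$
so (3.11) gives (3.9). Finally,
$$\kappa(w^{i+1}-y^{i+1})=-\lambda(1-\theta)(e^i+y^{i+1}-y^i)+J\big(\nabla G(y^i)-Me^i\big),$$
and $\kappa(w^0-y^0)=J\nabla G(y^0)$. These expressions have norm $O(\Lambda)$, which proves (3.10). ∎

The rest of the analysis of $y^k$ uses the algorithm only through Lemma 4 and the inequality $\kappa\ge\lambda$.

The *progress* of a spin $a$ toward $\omega=\pm1$ is $(1+\omega s_a)/2$. Put $\beta_j=\beta\tau_j^3$.

**Lemma 5 (Motion of one spin).** *For small $\tau$, we have $y^k\in\mathcal B$ for all $k$, and the hypotheses of Lemma 4 hold for all $k$ with $\Lambda=O(\tau)$. There is $C_0=O(1)$ such that the progress $\pi^k$ of any spin $a$ toward any $\omega$ satisfies the following, for all $k_0\le k_1$ and $\mu\ge C_0\tau_j$.*

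1. *$-C_0\tau_j\le\pi^k\le1+C_0\tau_j$ and $|\pi^{k+1}-\pi^k|\le C_0\tau_j$.*
2. *If $\omega\Phi_a(s^k)\ge\mu$ for $k_0\le k<k_1$, then*
$$\pi^{k_1}\ge\min\{1,\ \pi^{k_0}+\tfrac12\beta_j\mu(k_1-k_0)\}-C_0\tau_j.$$
3. *If $\omega\Phi_a(s^k)\le\mu$ for $k_0\le k<k_1$, then*
$$\pi^{k_1}\le\pi^{k_0}+2\beta_j\mu(k_1-k_0)+C_0\tau_j.$$

*Proof.* **Step 1: the slack follows the spin.** We prove by induction that
$$y^k\in\mathcal B,\qquad |\rho_a^k|\le C_*W_j^k\quad\text{for all }a.\tag{3.12}$$
The constant $C_*\ge1$ is chosen below. Implied constants in this step do not depend on it. The claim holds at $k=0$.

Assume (3.12) up to time $k$. By (3.7) and (3.8), Lemma 4 applies with $\Lambda=O(\tau C_*)$. We take $\tau$ so small that $\Lambda$, $\tau C_*$ and $\beta C_*$ are at most $1$.

Fix $a$, omit it from the notation, and put $\tilde z=w_a/m_j$ and $\tilde\zeta=w_{\bar a}/(m_j\tau_j)$. For $i\le k$, equations (3.8) and (3.9) give
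$$\begin{aligned}
\tilde z^{i+1}-\tilde z^i&=-\beta\tau_j^2\big(\rho^i-\tau_j\Phi^i+O(\tau_j^2)\big)+n^i,\\
\tilde\zeta^{i+1}-\tilde\zeta^i&=-\beta\big(\rho^i+O(\tau_j^2)\big)+\bar n^i.
\end{aligned}\tag{3.13}$$
Here $n^i,\bar n^i\ge0$ and $n^iz^{i+1}=\bar n^i\zeta^{i+1}=0$. By (3.10), for $i'\in\{i,i+1\}$,
$$\begin{aligned}
|z^{i+1}-z^i|+|\tilde z^{i'}-z^{i'}|&=O(\beta C_*\tau_jW_j^i),\\
|\tilde\zeta^{i'}-\zeta^{i'}|&=O(\beta C_*W_j^i).
\end{aligned}\tag{3.14}$$

Since $\rho\ge z-1$ and $\Phi=O(1)$, there is $C_1=O(1)$ such that $\tilde z$ decreases whenever $z^i>1+C_1\tau_j$. Indeed, in that case $z^{i+1}>0$, so $n^i=0$. Considering the last time at which $z\le1+C_1\tau_j$, and using (3.14), we obtain
$$z^i\le1+O(\tau_j)\qquad(i\le k+1).\tag{3.15}$$

Let $u=\tilde\zeta-(1-z)_+$. Then
$$\rho^i=u^i+(\zeta^i-\tilde\zeta^i)+(z^i-1)_+=u^i+O(W_j^i)\qquad(i\le k+1).$$
Equations (3.13) and (3.14), together with $C_*\tau_j\le1$, give
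$$u^{i+1}=(1-\beta)u^i+O(\beta W_j^i)+\bar n^i.$$
If $\bar n^i>0$, then $\zeta^{i+1}=0$, so $u^{i+1}\le\tilde\zeta^{i+1}=O(W_j^i)$. Hence, for some $C_2=O(1)$ with $C_2\ge|u^0|$,
$$|u^{i+1}|\le\max\{(1-\beta)|u^i|+C_2\beta W_j^i,\ C_2W_j^i\}.$$
As $W_j^{i+1}\ge(1-\beta/2)W_j^i$, it follows that $|u^i|\le2C_2W_j^i$ for $i\le k+1$.

Thus $|\rho^{k+1}|\le C_3W_j^{k+1}$, with $C_3$ independent of $C_*$. Choose $C_*=\max\{1,C_3\}$. Then $z^{k+1}\le2$ and $\zeta^{k+1}\le1+2C_*$, so $y^{k+1}\in\mathcal B$ for small $\tau$. This proves (3.12). From now on $C_*=O(1)$, and part 1 follows from (3.14) and (3.15).

**Step 2: eliminating the slack.** Let $k_*$ be the first time at which $(1-\beta/2)^k\le\tau_j$. Summing (3.14) gives $z^k=O(\tau_j)$ for $k\le k_*$. Also $k_*\le1+(2/\beta)\log(1/\tau_j)$, so $\beta_jk_*=O(\tau_j)$.

For $k\ge k_*$ put $X^k=\tilde z^k-\tau_j^2\tilde\zeta^k$. The terms in $\rho$ cancel in (3.13), which leaves
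$$X^{k+1}-X^k=\beta_j\big(\Phi^k+O(\tau_j)\big)+n^k-\tau_j^2\bar n^k.\tag{3.16}$$
If $n^k>0$, then $z^{k+1}=0$. If $\bar n^k>0$, then $z^{k+1}=1+\rho^{k+1}=1+O(\tau_j)$.

Extend $X$ backward to $k<k_*$ by $X^{k+1}-X^k=\beta_j\Phi^k$. Then (3.16) holds at those times with its last two terms deleted, and $X^k=z^k+O(\tau_j)$ for all $k$.

For large $C_0$, the error in $\Phi^k+O(\tau_j)$ is at most $\mu/2$. To prove part 2, suppose first that neither of the last two terms of (3.16) acts against $\omega$ in $[k_0,k_1)$. Then we sum (3.16). Otherwise, the progress is $1+O(\tau_j)$ just after the last such step, and we sum from there.

For part 3, consider instead the last step at which one of these terms acts toward $\omega$. Just after it, the progress is $O(\tau_j)$, and so at most $\pi^{k_0}+O(\tau_j)$. Sum (3.16) from there, or from $k_0$ if there is no such step. ∎

Set $T_0=0$. Let $T_{l+1}$ be the first time $k\ge T_l$ at which the progress of $a_{l+1}$ toward $\omega_{l+1}$ is at least $1/2$. We call $[T_l,T_{l+1})$ *phase $l$*.

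A state is *near* $\Pi_l$ if each spin differs by at most $4C_0\tau_j$ from its value at the closest point of $\Pi_l$. At such a state, (3.4) holds with errors $O(\tau_j)$. These are at most $\eta_j/4$ for small $\tau$.

**Lemma 6 (Tracking).** *Let $\tau$ be small and $0\le l<K$, and let $j'$ be the stage of $a_{l+1}$. Then $T_{l+1}<\infty$, and the state is near $\Pi_l$ throughout phase $l$. Moreover,*
$$T_{l+1}-T_l\ge\frac1{32\beta_{j'}\eta_{j'}},\qquad \|y^{T_{l+1}}-y^{T_l}\|\ge\frac{m_{j'}}4.$$

*Proof.* We use induction on $l$. Let $j$ be the stage of $a_l$. For $l\ge1$ we also prove that
$$\text{the progress of }a_l\text{ toward }\omega_l\text{ at time }T_{l+1}\text{ is at least }1-C_0\tau_j.\tag{3.17}$$

Say that the spins outside $\{a_l,a_{l+1}\}$ *rest* in phase $l$. Every uninterrupted period of rest begins at time $0$ or at a time covered by an earlier case of (3.17).

Let $k$ belong to phase $l$, and suppose that the state was near the rectangle of its phase at all earlier times. By (3.4), a resting spin of stage $i$ has had field at least $1/2$ toward its resting value during its whole period of rest. Apply Lemma 5(2) once, to that whole period. Its progress toward that value at time $k$ is then at least $1-2C_0\tau_i$. In particular, errors do not accumulate over phases.

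Since time $T_l$, the spin $a_l$ has had field at least $\eta_j/2$ toward $\omega_l$. So its progress is at least $1/2-C_0\tau_j$. The progress of $a_{l+1}$ is below $1/2$ by definition. With Lemma 5(1), this shows that the state at time $k$ is near $\Pi_l$. By induction on $k$, this holds throughout the phase.

Suppose the phase never ends. If $l\ge1$, Lemma 5(2) eventually keeps the progress of $a_l$ at least $1-C_0\tau_j$, so that $\xi=O(\tau_j)$ in (3.4). If $l=0$, then $\xi=0$. In both cases $a_{l+1}$ eventually has field at least $\eta_{j'}/2$ toward $\omega_{l+1}$. By Lemma 5(2), its progress reaches $1/2$, a contradiction.

At time $T_l$, the progress of $a_{l+1}$ is at most $2C_0\tau_{j'}$, because either $l=0$ or this spin rested in phase $l-1$. This gives the displacement bound.

Let $k_0-1$ be the last time in phase $l$ at which this progress is below $1/4$. Parts 1 and 3 of Lemma 5, with $\mu=2\eta_{j'}$, give
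$$\tfrac12\le\tfrac14+2C_0\tau_{j'}+4\beta_{j'}\eta_{j'}(T_{l+1}-k_0).$$
Hence $T_{l+1}-k_0\ge1/(32\beta_{j'}\eta_{j'})$, which proves the time bound.

On $[k_0,T_{l+1})$, (3.4) gives $\omega_l\Phi_{a_l}\ge1/4$. Since $|j-j'|\le1$, we have $\beta_j/\beta_{j'}\ge3/4$. Therefore
$$\tfrac18\beta_j(T_{l+1}-k_0)\ge\frac{3/4}{256\,\eta_{j'}}>1.$$
Lemma 5(2) now gives (3.17). ∎

### 3.4 The lower bounds

**Theorem 1 (Lower bounds).** *Let $g$ satisfy A.1–A.2, and let $0<\epsilon_0<1$. There is $c_0>0$, depending only on $g$ and $\epsilon_0$, with the following property. For every $n\ge1$ there is a problem (1.2) with $N=12n$ and*
$$\|\Psi^\top\Psi-\lambda I\|\le\epsilon_0\lambda,\qquad \|\Psi^\top b\|_\infty\le2g'(0),\qquad F(0)-\inf F\le1,$$
*such that, for all $r\ge\alpha\ge\lambda$, ILR-ADMM from the zero start satisfies:*

1. *$\|(x^k,y^k)\|\le1$ for all $k$;*
2. *$\sum_k\|y^{k+1}-y^k\|\ge c_02^n$;*
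3. *$R(y^k)\ge c_02^{-n}$ for all $k<r4^n$.*

*Consequently, for each $0<\delta<c_0/2$, one of these problems has $N\le12\log_2(c_0/\delta)$ and requires at least $c_0^2r/(4\delta^2)$ iterations to reach $R(y^k)\le\delta$.*

*Proof.* Fix a sufficiently small $\tau$. Lemma 3 gives the properties of the data. Part 1 follows from $y^k\in\mathcal B$ and the bound on $e^k$ in the proof of Lemma 4.

Stage $n$ has $2\cdot3^n$ flips, and $\beta_n=\tau^4(3/4)^n/\kappa$. Lemma 6 therefore gives
$$\sum_k\|y^{k+1}-y^k\|\ge\frac{2\cdot3^nm_n}4=\frac{\tau^5}2\,2^n,\qquad T_K\ge\frac{2\cdot3^n}{32\beta_n\eta_n}\ge\kappa4^n.\tag{3.18}$$

It remains to bound $R(y^k)$ for $k<T_K$. Let $k$ belong to phase $l$. There are a spin $a$ and a direction $\omega$ such that
$$\omega\Phi_a\ge\eta_j/2,\qquad (1+\omega s_a)/2\le1-\tau_j.$$
Indeed, take $(a_l,\omega_l)$ if it satisfies the second inequality. Otherwise $\xi=O(\tau_j)$ in (3.4), and we take $(a_{l+1},\omega_{l+1})$.

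Put $\delta_j=\tau m_j\tau_j^3\eta_j/8$. By (3.8),
$$\omega(\partial_aF-\tau_j\partial_{\bar a}F)\le-2\delta_j.\tag{3.19}$$
Since $y^k\ge0$ and $\nabla f(y^k)<0$, we have $R(y^k)=\|\min\{y^k,\nabla F(y^k)\}\|$. Suppose that $R(y^k)<\delta_j$. Then $\partial_iF>-\delta_j$ for every coordinate $i$, and $\partial_iF<\delta_j$ whenever $y_i\ge\delta_j$.

- If $\omega=-1$, then $y_a\ge m_j\tau_j\ge\delta_j$. So $\partial_aF-\tau_j\partial_{\bar a}F<2\delta_j$, contrary to (3.19).
- If $\omega=1$, then (3.8) gives $-\delta_j<\partial_aF\le\tau m_j\tau_j^2\rho_a-2\delta_j$. Thus $\rho_a>0$, so $\zeta_a>\tau_j$ and $y_{\bar a}>m_j\tau_j^2\ge\delta_j$. Hence $\partial_aF-\tau_j\partial_{\bar a}F>-2\delta_j$, again contrary to (3.19).

Using $\gamma\ge1/2$, we conclude that
$$R(y^k)\ge\delta_j=\frac{\tau^9\,2^{-j}\eta_j}{8}\ge\frac{\tau^9}{16000}\,2^{-n}.$$
Parts 2 and 3 follow with $c_0=\tau^9/16000$, since $\kappa\ge r$. For the last assertion, take the largest $n$ with $c_02^{-n}>\delta$. ∎

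**Remark 1.** For $g(t)=\sigma(t+\varepsilon)^q$ with rational $q$, these problems satisfy the structural hypotheses of the convergence theorem in [1]. The matrix $A$ is invertible, $g$ is coercive and semi-algebraic, and $f$ is a strongly convex quadratic. The parameter conditions there include $r>\alpha>1/(2\sigma_0)$, where $f-\sigma_0\|\nabla f\|^2$ is bounded below. This forces $\alpha>L_f$. Moreover $L_f\ge\lambda$, since $Q$ has diagonal entries equal to $\lambda+\tau$. So Theorem 1 covers every parameter pair that [1] admits.

**Remark 2.** Let $\mathcal D:\mathbb R^{N+1}\to\mathbb R^N$ be the forward difference operator. Apply ILR-ADMM to the loss $f(\mathcal Du)+u_1^2/2$ with the constraint $\mathcal Du=y$. From the corresponding start, $(\mathcal Du^k,y^k,p^k)$ is the sequence studied above. Thus the same trajectories arise in a one-dimensional $\mathrm{TV}^q_\varepsilon$ problem with a suitable measurement operator. We make no claim for convolution operators or for two-dimensional total variation.

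## 4 Sharpness and comparisons

### 4.1 Matching upper bounds for ILR-ADMM

Part 1 below is a quantitative form of the descent argument in [1]. Part 2 uses a curve of points of least slope on the level sets, an idea due to Kurdyka [16] and D'Acunto and Kurdyka [11], together with the summation argument of [4].

**Theorem 2 (Upper bounds).** *Let $g$ satisfy A.1. Run ILR-ADMM on (1.2) from a consistent start, with $\alpha\ge L_f$ and $r\ge\max\{\alpha,\lambda\}$.*

1. *We have*
$$\sum_{k\ge1}\operatorname{dist}(0,\partial F(y^k))^2\le18r\,(F(y^0)-\inf F).$$
2. *Suppose also that $g(t)=\sigma(t+\varepsilon)^q$ with $q$ rational, that $\alpha\ge2L_f$, and that $\|(x^k,y^k)\|\le\varrho$ for all $k$. Then, for a constant $C_q$ depending only on $q$,*
$$\sum_{k\ge0}\|y^{k+1}-y^k\|\le C_q^N\varrho,\qquad \sum_{k\ge1}\operatorname{dist}(0,\partial F(y^k))\le C_q^Nr\varrho.$$

*Proof.* Write $\Delta y^k=y^k-y^{k-1}$, and similarly for $x$. At $p=-\nabla f(x)$, the augmented Lagrangian equals
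$$V(x,y)=F(y)+\tfrac12(y-x)^\top(\alpha I-Q)(y-x)\ge F(y).$$
Put $V_k=V(x^k,y^k)$, so that $V_0=F(y^0)$.

The $y$-step minimizes an $r$-strongly convex majorant of the augmented Lagrangian that is exact at the previous iterate. The changes in the other two steps can be computed exactly. Together they give
$$V_{k-1}-V_k\ge\frac r2\|\Delta y^k\|^2+(\Delta x^k)^\top\Big(\frac{\alpha I+Q}2-\frac{Q^2}\alpha\Big)\Delta x^k.\tag{4.1}$$
The matrix is positive semidefinite if $\alpha\ge L_f$, and at least $\frac\alpha2I$ if $\alpha\ge2L_f$.

By (2.1), for some $u\in\partial\|y^k\|_1$,
$$\big(g'(|y^k|)-g'(|y^{k-1}|)\big)\circ u-(rI-Q)\Delta y^k-(\alpha I-Q)e^{k-1}\in\partial F(y^k).$$
Therefore
$$\operatorname{dist}(0,\partial F(y^k))\le2r\|\Delta y^k\|+\alpha\|e^{k-1}\|.\tag{4.2}$$
Since $\|\Theta\|\le1/2$ and $e^0=0$, (2.2) gives $\sum\|e^k\|^2\le\sum\|\Delta y^k\|^2$. The sum in part 1 is thus at most $9r^2\sum\|\Delta y^k\|^2$, and (4.1) proves part 1.

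For part 2, put $E_k^2=\|\Delta y^k\|^2+(\alpha/r)\|\Delta x^k\|^2$. By (2.2),
$$\|e^k\|\le\tfrac12\|\Delta x^k\|,\qquad \|e^{k-1}\|\le\|\Delta x^k\|+\|\Delta y^k\|.$$
So (4.1) and (4.2) give
$$V_{k-1}-V_k\ge\tfrac r2E_k^2,\qquad \max\{\operatorname{dist}(0,\partial F(y^k)),\ \operatorname{dist}(0,\partial V(x^k,y^k))\}\le4rE_k.\tag{4.3}$$

Consider the compact set
$$\Gamma=\{(z,\xi):\ z\in\mathbb R^{2N},\ \|z\|\le\varrho,\ \xi\in\partial V(z)\}.$$
For each value $v$ of $V$ on the ball, let $\mathfrak s(v)$ be the least $\|\xi\|$ among the points of $\Gamma$ with $V(z)=v$. Let $Z(v)$ be the compact set of those $z$ at which it is attained.

Almost every linear functional has a unique maximizer on a given nonempty compact set. By Fubini's theorem, we can fix $u$ such that $\langle u,\cdot\rangle$ has a unique maximizer $z(v)$ on $Z(v)$ for almost every $v$. By semi-algebraicity, there are only finitely many exceptions.

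For each coordinate $i$, the set
$$\Gamma_i=\{(V(z),\|\xi\|^2,\langle u,z\rangle,z_i):\ (z,\xi)\in\Gamma\}\subset\mathbb R^4$$
is the projection of the zero set of one polynomial of degree $O_q(1)$ in $O(N)$ variables. To see this, introduce variables for $|y_j|$, for its subgradient, and for a root of $|y_j|+\varepsilon$ and its inverse. Replace inequalities by equations with squared slacks, and add the squares of all equations.

The functions $\mathfrak s(v)$ and $z_i(v)$ are obtained from $\Gamma_i$ by a fixed formula: fix the first coordinate, minimize the second, and then maximize the third and the fourth in turn. By Section 2.3, each is continuous and monotone between $C^N$ breakpoints, where $C$ depends only on $q$. After enlarging $C$,
$$\int\|z'(v)\|\,dv\le C^N\varrho.$$
For all but finitely many $v$, the curve $z$ is differentiable and its sign pattern is locally constant. Differentiating $V(z(v))=v$ then gives $\langle\xi,z'(v)\rangle=1$ for every $\xi\in\partial V(z(v))$. Thus $1\le\mathfrak s(v)\|z'(v)\|$, and
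$$\int\frac{dv}{\mathfrak s(v)}\le C^N\varrho.\tag{4.4}$$

Let $I_k$ be the integral in (4.4) over $[V_{k+1},V_k]$. Suppose that $k\ge1$, that $E_{k+1}>0$, and that this interval contains no breakpoint of $\mathfrak s$. Monotonicity and (4.3) give
$$I_k\ge\frac{E_{k+1}^2}{8\max\{E_k,E_{k+1}\}},\qquad\text{hence}\qquad E_{k+1}\le\frac{E_k+E_{k+1}}4+8I_k.$$
Each breakpoint belongs to at most two nondegenerate intervals $[V_{k+1},V_k]$, and every $E_k$ is at most $2\varrho$. Summing over any finite range and using (4.4) gives $\sum_kE_k=O(C^N\varrho)$. With (4.3), this proves part 2. ∎

On problems with gap at most one, Theorems 1 and 2(1) show that the worst-case number of iterations is $\Theta(r\delta^{-2})$.

Under the assumptions of Theorem 2(2), the worst-case length in the unit ball is $2^{\Theta(N)}$. Such a run reaches residual $\delta$ within $1+C_q^Nr/\delta$ iterations. It can therefore take $\Omega(r\delta^{-2})$ iterations only if $N=\Omega(\log(1/\delta))$.

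### 4.2 Comparison with other classical methods

The slow behavior persists when the subproblems are solved more accurately.

**Theorem 3.** *For sufficiently small $\tau$, the problems of Theorem 1 satisfy*
$$\|y^k\|\le1\ \ (k\ge0),\qquad \sum_k\|y^{k+1}-y^k\|\ge c_02^n,\qquad R(y^k)\ge c_02^{-n}\ \ (k<\kappa4^n)$$
*for each of the following methods.*

1. *The proximal reweighted method $y^{k+1}=S\big(y^k-\nabla f(y^k)/r,\ g'(|y^k|)/r\big)$, with $r\ge\lambda$ and $y^0=0$. Here $\kappa=r$.*
2. *Exact reweighted $\ell_1$ minimization [17], $y^{k+1}=\arg\min_y\{f(y)+\sum_ig'(|y_i^k|)|y_i|\}$, with $y^0=0$. Here $\kappa=\lambda$.*
3. *Direct ADMM, which minimizes the augmented Lagrangian exactly in $y$, with $\alpha\ge2\lambda$ and the zero start. Here $\kappa=\alpha-\lambda^2/\alpha$.*

*Proof.* In each case $\kappa\ge\lambda$, so it suffices to verify Lemma 4.

For method 1, $\nabla f(y^k)<0$ gives $y^{k+1}=[y^k-\nabla F(y^k)/r]_+$. Take $w^k=y^k$.

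For method 2, let $\hat y$ solve the subproblem on $y\ge0$. Its optimality condition is
$$\hat y=\Big[y^k-\tfrac1\lambda\big(\nabla F(y^k)+M(\hat y-y^k)\big)\Big]_+.$$
Thus $\|\hat y-y^k\|_{(k)}\le2\Lambda/\lambda$, and so $\nabla f(\hat y)<0$. Hence $\hat y$ also satisfies the unconstrained optimality condition, and $y^{k+1}=\hat y$. Take $w^k=y^k+\nabla G(y^k)/\lambda$. Then $\lambda(w^{k+1}-w^k)=Q(y^{k+1}-y^k)$, and (3.9) and (3.10) follow.

For method 3, (2.2) still holds. The $y$-subproblem is strongly convex, because $g(|t|)+\lambda t^2/2$ is convex. Assume inductively that $\|e^k\|_{(k)}\le3\Lambda/\alpha$. As in Lemma 4, $x^k+p^k/\alpha\ge0$. So the minimizer is nonnegative and satisfies
$$y^{k+1}=\Big[y^k-\tfrac1\alpha\big(\nabla F(y^k)+(\alpha I-Q)e^k+g'(y^{k+1})-g'(y^k)\big)\Big]_+.$$
Since $g'$ is $\lambda$-Lipschitz and $\alpha\ge2\lambda$,
$$\|y^{k+1}-y^k\|_{(k)}\le2\Lambda/\alpha+(1+O(\tau))\|e^k\|_{(k)}.$$
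The norm of $\Theta$ is at most $1/3+O(\tau)$. Hence $\|e^{k+1}\|_{(k+1)}\le(8/3+O(\tau))\Lambda/\alpha$, which closes the induction.

With $\theta$ and $J$ as in Section 3.3, take
$$\kappa w^k=(\alpha-\lambda)y^k+\lambda(1-\theta)x^{k-1}+J\nabla G(x^{k-1})+\psi'(y^k).$$
Then (3.9) holds. We have $\|\psi'(y^k)\|_{(k)}\le2\Lambda$, and $\psi'$ is $\lambda$-Lipschitz on $[0,\infty)$. So (3.10) follows as in Lemma 4. ∎

## 5 Conclusion

For least squares with a fixed standard concave penalty, the finite-length guarantee for ILR-ADMM admits no bound polynomial in the dimension, even for nearly orthogonal data and the zero start. The $O(r\delta^{-2})$ bound from sufficient descent is already attained with $O(\log(1/\delta))$ unknowns. For the $\ell_q$ penalty with rational $q$ and $\alpha\ge2L_f$, both dependences on the dimension are of optimal order.

Our examples place the spectrum of $\Psi^\top\Psi$ near the curvature of the penalty at zero, and the constants are not optimized. The bounds concern the four methods analyzed here, with fixed parameters. We leave open whether they persist for random starts or for deblurring with a fixed convolution kernel.
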